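# Partial Augmented Lagrangian Method for Complementarity Constraints under the Guignard and Constant Rank Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Yang and Teo showed that the partial augmented Lagrangian method for mathematical programs with complementarity constraints (MPCC) has strongly stationary limit points. They assumed second-order conditions for the subproblems, bounded multipliers, the linear independence constraint qualification for MPCC and upper level strict complementarity. We reach the same conclusion with the last three assumptions replaced by the Guignard constraint qualification and a constant rank condition. The subproblems are unchanged and their objective values at the iterates are still assumed bounded above, but the parameters must follow one of two rules. The first keeps the multipliers above a floor that grows faster than the cube root of the penalty parameter, and needs the two conditions at a single limit point. The second is the classical multiplier iteration with bounded penalty parameters. It allows inexact solutions, and needs bounded iterates and the two conditions at all limit points. Under either rule the multipliers converge. We also show that neither condition can be dropped, that the cube root is sharp, and that the second rule can fail for every unbounded penalty sequence.

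**Key words:** constant rank condition, Guignard constraint qualification, mathematical programs with complementarity constraints, partial augmented Lagrangian method, strong stationarity

## 1. Introduction

The subject of this paper is the mathematical program with complementarity constraints (MPCC)

$$
\begin{array}{ll}
\min\limits_{z\in R^n} & f(z)\\
\text{s.t.} & G_i(z)\ge 0,\quad H_i(z)\ge 0,\quad G_i(z)H_i(z)=0,\quad i=1,\dots,p,\\
& g_j(z)\le 0,\quad j\in J_1,\qquad g_j(z)=0,\quad j\in J_2,
\end{array}
$$

in which all functions are of class $C^2$ and the sets $J_1,J_2$ are finite. For applications and basic theory, see [16, 19].

Huang, Yang and Teo [10] studied a partial augmented Lagrangian method, which moves the equations $G_iH_i=0$ into the objective and retains the other constraints. Their main result [10, Theorem 3.2] concerns points satisfying the second-order necessary conditions of the subproblems. The multipliers are assumed bounded, the penalty parameters tend to infinity, and the augmented Lagrangian values are bounded above. A limit point is then strongly stationary and satisfies a second-order condition, provided the linear independence constraint qualification for MPCC (LICQ) and upper level strict complementarity (ULSC) hold there. Parallel results hold for regularization and penalty methods [9, 20].

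Several of these assumptions have since been examined. Luo, Sun and Xu [15] modified the method so that bounded multipliers need not be assumed. For the full augmented Lagrangian method under LICQ, limit points are strongly stationary if the multiplier estimates stay bounded. In general only the weaker C-stationarity is guaranteed [11], or M-stationarity if second-order points are computed [2]. In [2], LICQ is relaxed in the case of bounded estimates. Methods that keep the complementarity constraints in the subproblems reach M-stationary points under weak constraint qualifications [8, 13].

ULSC has also been avoided. The work closest to ours is that of Anitescu, Tseng and Wright [3], whose elastic-mode penalty method with exact second-order points terminates finitely at a strongly stationary point under LICQ. Recently, Birgin and Martínez [5] obtained strongly stationary limits under LICQ by adding swaps between branches of the feasible set to an augmented Lagrangian method. Nurkanović and Leyffer [18] reach B-stationary points under the Mangasarian–Fromovitz condition for MPCC, which is not comparable with our assumptions, by solving linear programs with complementarity constraints. We know of no earlier theorem that gives strongly stationary limits for a smooth penalty or multiplier method on general MPCC without assuming either linear independence or bounded multiplier estimates.

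In this paper, LICQ is replaced by two of its consequences: the Guignard constraint qualification and a constant rank condition. The second is automatic for affine constraints, and the first is the weakest condition under which local minimizers are always strongly stationary [6, 7]. ULSC is dropped, and boundedness of the multipliers becomes a conclusion. We keep the subproblems of [10] and the upper bound on their values, but we prescribe the parameters.

- Theorem 3.2, the main result, treats the algorithm of [10] with a lower bound imposed on the multipliers. As in [10], the conditions are needed at one limit point only.
- Theorem 3.3 treats the inexact method of multipliers with bounded penalty parameters. It needs bounded iterates and the conditions at all limit points.

Some rule for the parameters is unavoidable, because the algorithm of [10] itself can converge to a maximizer under our conditions (Example 4.2).

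It is convenient to list the retained constraint functions as $h_a$. We put $h_i=G_i$ and $h_{p+i}=H_i$ for $i=1,\dots,p$, followed by $-g_j$ $(j\in J_1)$ and $g_j$ $(j\in J_2)$. The labels $i$ and $p+i$ form *pair* $i$, and for $a\le 2p$ we write $a^*$ for the other label of the same pair. Let $E$ be the set of labels of the equality constraints, let $c_i=G_iH_i$, and define

$$
Z=\{z: h_a(z)=0,\ a\in E;\ \ h_a(z)\ge0,\ a\notin E\},\qquad Z_0=\{z\in Z: c(z)=0\}.
$$

Thus $Z_0$ is the feasible set of MPCC. For a set $S$ of labels and for $\bar z\in Z_0$, define

$$
A(z)=\{a:h_a(z)=0\},\qquad N(z,S)=\{d:\nabla h_a(z)^Td=0,\ a\in S\},
$$
$$
E(\bar z)=E\cup\{a\le 2p: h_a(\bar z)=0<h_{a^*}(\bar z)\},
$$
$$
K(\bar z)=\{d\in N(\bar z,E(\bar z)):\nabla h_a(\bar z)^Td\ge0,\ a\in A(\bar z)\},
$$
$$
T(\bar z)=\{d\in K(\bar z):(\nabla G_i(\bar z)^Td)(\nabla H_i(\bar z)^Td)=0,\ i=1,\dots,p\}.
$$

The cone $K(\bar z)$ is the usual linearized cone of MPCC viewed as a nonlinear program. The contingent cone of $Z_0$ satisfies $T_{Z_0}(\bar z)\subseteq T(\bar z)\subseteq K(\bar z)$.

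**DEFINITION 1.1** [19]. A point $\bar z\in Z_0$ is *strongly stationary* if there are numbers $\bar u_a$ with

$$
\nabla f(\bar z)=\sum_{a\in A(\bar z)}\bar u_a\nabla h_a(\bar z),\qquad \bar u_a\ge0,\quad a\in A(\bar z)\setminus E(\bar z). \tag{1}
$$

By Farkas' lemma, this means that $\nabla f(\bar z)^Td\ge0$ on $K(\bar z)$. It implies *B-stationarity* [16], which is the same inequality on $T_{Z_0}(\bar z)$.

**DEFINITION 1.2** [10]. The *second-order condition of MPCC* holds at $\bar z\in Z_0$ if some $\bar u$ satisfies (1) and

$$
d^T\Big[\nabla^2f(\bar z)-\sum_{a\in A(\bar z)}\bar u_a\nabla^2h_a(\bar z)\Big]d\ge0,\qquad d\in N(\bar z,A(\bar z)). \tag{2}
$$

**DEFINITION 1.3** [6]. The *Guignard constraint qualification* (GCQ) holds at $\bar z\in Z_0$ if $K(\bar z)$ is the closed convex hull of $T_{Z_0}(\bar z)$.

The cone $T(\bar z)$ is a finite union of polyhedral cones, so its convex hull is closed. Hence GCQ implies that

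$$
\text{every } d\in K(\bar z)\text{ is a finite sum of elements of } T(\bar z). \tag{3}
$$

**DEFINITION 1.4** [12, 17]. The (relaxed) *constant rank condition* (CR) holds at $\bar z\in Z$ if, whenever $E\subseteq S\subseteq A(\bar z)$, the rank of $\{\nabla h_a(z):a\in S\}$ is constant for $z$ near $\bar z$.

LICQ requires the family $\{\nabla h_a(\bar z):a\in A(\bar z)\}$ to be linearly independent. It implies CR and GCQ [6], and Example 4.1 shows that the converse is false. ULSC requires the multipliers of $G_i$ and $H_i$ to be nonzero whenever $G_i(\bar z)=H_i(\bar z)=0$.

## 2. Two Partial Augmented Lagrangian Methods for MPCC

For $y\in R^p$ and $r\ge0$, the partial augmented Lagrangian problem $(P(y,r))$ of [10] is

$$
\min_{z\in Z}\ L(z,y,r)=f(z)+\sum_{i=1}^p y_ic_i(z)+\frac r2\sum_{i=1}^pc_i(z)^2 .
$$

We allow its optimality conditions to hold inexactly, in a way similar to [3].

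**DEFINITION 2.1.** Let $\varepsilon,\eta,\delta\ge0$. A point $z$ is an *$(\varepsilon,\eta,\delta)$-point* of $(P(y,r))$ if there are a set of labels $W\supseteq E$ and numbers $u_a$, with $u_a\ge0$ for $a\in W\setminus E$ and $u_a=0$ for $a\notin W$, such that

$$
|h_a(z)|\le\eta,\quad a\in W,\qquad h_a(z)>0,\quad a\notin W, \tag{4}
$$
$$
\Big\|\nabla_zL(z,y,r)-\sum_a u_a\nabla h_a(z)\Big\|\le\varepsilon, \tag{5}
$$
$$
d^T\Big[\nabla_z^2L(z,y,r)-\sum_a u_a\nabla^2h_a(z)\Big]d\ge-\delta\|d\|^2,\qquad d\in N(z,W). \tag{6}
$$

A $(0,0,0)$-point is called a *second-order point*.

Second-order points are exactly the points used in [10, Theorem 3.2]. Put

$$
\lambda_i=y_i+rc_i(z),\qquad \theta_a=\lambda_ih_{a^*}(z)\ \text{ if $a$ belongs to pair } i,\qquad\theta_a=0\ \text{ if } a>2p.
$$

Then (5) and (6) read

$$
\Big\|\nabla f(z)+\sum_a(\theta_a-u_a)\nabla h_a(z)\Big\|\le\varepsilon \tag{7}
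$$

and, for $d\in N(z,W)$,

$$
\begin{aligned}
&d^T\Big[\nabla^2f(z)+\sum_a(\theta_a-u_a)\nabla^2h_a(z)\Big]d+2\sum_{i=1}^p\lambda_i(\nabla G_i(z)^Td)(\nabla H_i(z)^Td)\\
&\qquad+r\sum_{i=1}^p(\nabla c_i(z)^Td)^2\ \ge\ -\delta\|d\|^2 .
\end{aligned} \tag{8}
$$

The next lemma and parts (i) and (ii) of the proposition after it are standard consequences of constant rank (see, e.g. [1, 12, 17]). Proofs are included for completeness.

**LEMMA 2.1.** Let CR hold at $\bar z\in Z$ and let $E\subseteq S\subseteq A(\bar z)$. There are an open neighborhood $\Omega$ of $\bar z$ and $C>0$ with the following properties.

(i) If $z_k\to\bar z$ and $d\in N(\bar z,S)$, there are $d_k\in N(z_k,S)$ with $d_k\to d$.

(ii) If $z\in\Omega$ and $d\in N(z,S)$, there is a $C^2$ curve $\xi$ with $\xi(0)=z$ and $\xi'(0)=d$ along which every $h_a$, $a\in S$, is constant.

(iii) If $z\in\Omega$ and $d\in N(z,S)$, then for all real numbers $w_a$,

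$$
\Big|\sum_{a\in S}w_a\,d^T\nabla^2h_a(z)d\Big|\le C\Big\|\sum_{a\in S}w_a\nabla h_a(z)\Big\|\,\|d\|^2 .
$$

*Proof.* Choose $B\subseteq S$ so that the gradients labelled by $B$ are a basis of the span of those labelled by $S$ at $\bar z$. By CR, they remain a basis on a closed ball about $\bar z$, whose interior we call $\Omega$. There $N(z,S)=N(z,B)$, and the orthogonal projector onto this space is continuous in $z$. This gives (i).

The level set of $(h_b)_{b\in B}$ through $z$ is, within $\Omega$, a $C^2$ manifold with tangent spaces $N(\cdot,B)=N(\cdot,S)$. This gives (ii).

Differentiating $h_a(\xi(t))$ twice yields $d^T\nabla^2h_a(z)d=-\nabla h_a(z)^T\xi''(0)$ for $a\in S$. Hence the left-hand side in (iii) depends on $w$ only through $v=\sum_{a\in S}w_a\nabla h_a(z)$. We may therefore assume that $w$ is supported on $B$. Then $\|w\|\le C'\|v\|$ uniformly on $\Omega$, and (iii) follows. □

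**PROPOSITION 2.1.**

(i) A local solution of $(P(y,r))$ at which CR holds is a second-order point.

(ii) If CR holds at $\bar z\in Z_0$, then $T_{Z_0}(\bar z)=T(\bar z)$.

(iii) A second-order point of $(P(y,r))$ that lies in $Z_0$ is strongly stationary and satisfies the second-order condition of MPCC.

*Proof.* Let CR hold at $\bar z\in Z$, and let $d\in N(\bar z,E)$ satisfy $\nabla h_a(\bar z)^Td\ge0$ for $a\in A(\bar z)$. Apply Lemma 2.1(ii) to

$$
S(d)=\{a\in A(\bar z):\nabla h_a(\bar z)^Td=0\}. \tag{9}
$$

The resulting curve lies in $Z$ for small $t\ge0$. If $\bar z\in Z_0$ and $d\in T(\bar z)$, then $S(d)$ contains a label of every pair, so the curve lies in $Z_0$. This proves (ii).

If $\bar z$ is a local solution, these curves give $\nabla_zL(\bar z,y,r)^Td\ge0$. Farkas' lemma then gives (5) with $\varepsilon=0$ and $W=A(\bar z)$. For $d\in N(\bar z,W)$, the curve lies in $Z$ for small $|t|$, and along it $L$ equals $L-\sum u_ah_a$, whose gradient vanishes at $\bar z$. Differentiating twice gives (6) with $\delta=0$. This proves (i).

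For a point $z$ as in (iii), we have $W=A(z)$, and $\theta_a=0$ unless $a\in E(z)$. So $\bar u=u-\theta$ satisfies (1). The last two sums on the left of (8) vanish on $N(z,W)$, which gives (2). □

We now state the two methods.

**ALGORITHM 1.**

*Step 1.* Choose $\beta>1$, $\gamma\in(0,1)$, $r_0>0$, $y^0\ge0$, a point $z_{-1}$ and a function $\varphi:(0,\infty)\to[0,\infty)$. Put $k=0$.

*Step 2.* Find a second-order point $z_k$ of $(P(y^k,r_k))$. If $c(z_k)=0$, stop.

*Step 3.* If $\|c(z_k)\|_1\le\gamma\|c(z_{k-1})\|_1$, put $r_{k+1}=r_k$ and $y^{k+1}=y^k+r_kc(z_k)$. Otherwise put

$$
r_{k+1}=\beta r_k,\qquad y_i^{k+1}=\max\{y_i^k,\varphi(r_{k+1})\},\quad i=1,\dots,p.
$$

Increase $k$ by one and return to Step 2.

For $\varphi=0$, this is the algorithm of [10, Section 4] with stopping tolerance zero.

**ALGORITHM 2** (the method of multipliers, see, e.g. [4]). Choose $y^0\in R^p$. For $k=0,1,\dots$, choose $r_k>0$, find an $(\varepsilon_k,\eta_k,\delta_k)$-point $z_k$ of $(P(y^k,r_k))$, and put $y^{k+1}=y^k+r_kc(z_k)$.

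As in [10], we shall assume that for some $M$,

$$
L(z_k,y^k,r_k)\le M\quad\text{for all }k. \tag{10}
$$

Since $L=f$ on $Z_0$, this holds if each $z_k$ is no worse for its subproblem than one fixed feasible point.

## 3. Convergence Results

Throughout this section, $\bar A=A(\bar z)$, and $C$ denotes positive constants independent of $k$. We write $s_k=O(\tau_k)$ if $|s_k|\le C\tau_k$ for all large $k$, where $\tau_k=0$ is allowed.

We begin with a lemma which says that the constraints that are small on a given scale determine a face of the linearized cone of $Z$.

**LEMMA 3.1.** Let CR hold at $\bar z\in Z$, and let $z_k\to\bar z$, $\tau_k\ge0$ and $E\subseteq S\subseteq\bar A$. Suppose that $h_a(z_k)=O(\tau_k)$ for $a\in S$, while $h_a(z_k)>0$ and $\tau_k/h_a(z_k)\to0$ for $a\in\bar A\setminus S$. Then there is $d\in N(\bar z,S)$ with $\nabla h_a(\bar z)^Td>0$ for all $a\in\bar A\setminus S$.

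*Proof.* Let $B\subseteq S$ label a basis of the span of $\{\nabla h_a(\bar z):a\in S\}$. If no such $d$ exists, Gordan's theorem on the subspace $N(\bar z,S)$ gives a nonempty set $D\subseteq\bar A\setminus S$ and a relation

$$
\sum_{a\in D}\alpha_a\nabla h_a(\bar z)=\sum_{b\in B}w_b\nabla h_b(\bar z),\qquad\alpha_a>0,\quad a\in D.
$$

Take $D$ minimal. Then the coefficient vector $\alpha'$ of any relation of this form on $D$, with arbitrary signs, is a multiple of $\alpha$. Otherwise some $\alpha-t\alpha'$ would be nonnegative, nonzero and of smaller support.

Fix $a_0\in D$ and put $B'=B\cup(D\setminus\{a_0\})$. The gradients labelled by $B'$ are then a basis of the span of those labelled by $S\cup D$ at $\bar z$, and by CR also near $\bar z$. Let

$$
\psi=\sum_{a\in D}\alpha_ah_a-\sum_{b\in B}w_bh_b .
$$

Complete $h_{B'}=(h_b)_{b\in B'}$ to a local coordinate system. The derivatives of $\psi$ in the added coordinates vanish, so $\psi=\Phi(h_{B'})$ near $\bar z$ for a $C^1$ function $\Phi$. Since $\psi(\bar z)=0$ and $\nabla\psi(\bar z)=0$, we have $\Phi(0)=0$ and $\nabla\Phi(0)=0$.

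Put $s_k=\sum_{a\in D}\alpha_ah_a(z_k)>0$. Then $h_a(z_k)=O(s_k)$ for $a\in D$, and $h_b(z_k)=o(s_k)$ for $b\in B$. The definition of $\psi$ gives $\psi(z_k)=s_k+o(s_k)$, whereas $\Phi(h_{B'}(z_k))=o(s_k)$. This is a contradiction. □

The following estimate holds for parameter sequences that need not come from either algorithm. It says that the pairs with large multipliers are violated no more than the others.

**THEOREM 3.1.** Let CR and GCQ hold at $\bar z\in Z_0$. Let $z_k\to\bar z$, where $z_k$ is an $(\varepsilon_k,\eta_k,\delta_k)$-point of $(P(y^k,r_k))$ and $r_k\ge0$. Assume that $\{y^k\}$ is bounded below and that $\{\varepsilon_k\}$, $\{\delta_k\}$ and $\{\eta_k(1+\|y^k\|+r_k)\}$ are bounded. Put $m_k=\max\{1,\min_iy_i^k\}$, and let $U\subseteq\{1,\dots,p\}$ be a nonempty set such that

$$
y_j^k\to+\infty,\qquad\frac{r_k}{m_k^2\,y_j^k}\to0,\qquad j\in U. \tag{11}
$$

Then

$$
\sum_{j\in U}|c_j(z_k)|=O(\sigma_k),\qquad\text{where }\ \sigma_k=\eta_k+\sum_{i\notin U}|c_i(z_k)|. \tag{12}
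$$

*Proof.* Suppose that (12) fails. After passing to a subsequence, there is $j\in U$ with

$$
c_j(z_k)\ne0,\qquad\sigma_k/|c_j(z_k)|\to0. \tag{13}
$$

Let $W_k,u^k,\lambda^k,\theta^k$ be the quantities of Section 2 at $z_k$. Since $\|y^k\|\to\infty$, we have $\eta_k\to0$. By (4), $h_a(z_k)\ge-\eta_k$ for all $a$. Hence $c_i(z_k)\ge-C\eta_k$, and $\{\lambda^k\}$ is bounded below.

Let $a\in\bar A$, and let $\tau_k$ be either $\eta_k$ or $\sigma_k$. If $h_a(z_k)$ is not $O(\tau_k)$, then, since $h_a(z_k)\ge-\tau_k$, there is a subsequence on which $h_a(z_k)>0$ and $\tau_k/h_a(z_k)\to0$. After finitely many extractions, the sets

$$
R=\{a\in\bar A:h_a(z_k)=O(\eta_k)\},\qquad S=\{a\in\bar A:h_a(z_k)=O(\sigma_k)\}
$$

therefore satisfy the hypotheses of Lemma 3.1 with $\tau_k=\eta_k$ and $\tau_k=\sigma_k$, respectively. From now on $k$ is large. Then $h_a(z_k)>\eta_k$ for all $a\notin R$, so

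$$
E\subseteq W_k\subseteq R\subseteq S\subseteq\bar A .
$$

Let $V$ be the set of pairs with no label in $R$, and let $Q$ be the set of their labels. For $i\in V$ we have $c_i(z_k)>0$, and so $\lambda_i^k\ge y_i^k$.

*Step 1. The sequence $\{\theta_a^k\}$ is bounded for every $a\notin R$.*

This is clear for $a>2p$. If $a$ belongs to pair $i$ and $a^*\in R$, then $c_i(z_k)=O(\eta_k)$. Thus $|\lambda_i^k|\le\|y^k\|+C$ and $\theta_a^k=\lambda_i^kh_{a^*}(z_k)=O(1)$. It remains to treat $a\in Q$.

By Lemmas 3.1 and 2.1(i), there are $\omega>0$ and a bounded sequence $d_k\in N(z_k,R)$ with $\nabla h_a(z_k)^Td_k\ge\omega$ for $a\in\bar A\setminus R$. Taking the inner product of the vector in (7) with $d_k$, we obtain

$$
\sum_{a\in Q}\theta_a^k\,\nabla h_a(z_k)^Td_k=O(1). \tag{14}
$$

Put $\Theta_k=\sum_{a\in Q\cap\bar A}|\theta_a^k|$. The numbers $\theta_a^k$, $a\in Q$, are bounded below. Hence the terms of (14) with $a\in\bar A$ sum to at least $\omega\Theta_k-C$.

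If $a\in Q\setminus\bar A$, then $a^*\in Q\cap\bar A$ because $\bar z\in Z_0$, and

$$
|\theta_a^k|=|\theta_{a^*}^k|\,\frac{h_{a^*}(z_k)}{h_a(z_k)}\le o(1)\,\Theta_k .
$$

So (14) gives $(\omega-o(1))\Theta_k\le C$, and the claim follows.

For $i\in V$, we have just bounded $\lambda_i^kG_i(z_k)$ and $\lambda_i^kH_i(z_k)$. Since $m_k\le\max\{1,\lambda_i^k\}$, it follows that

$$
G_i(z_k)=O(1/m_k),\qquad H_i(z_k)=O(1/m_k),\qquad i\in V. \tag{15}
$$

*Step 2. For every bounded sequence $d_k\in N(z_k,R)$,*

$$
\sum_{i=1}^p\lambda_i^k\,(\nabla G_i(z_k)^Td_k)(\nabla H_i(z_k)^Td_k)\ge-C\Big(1+\frac{r_k}{m_k^2}\Big). \tag{16}
$$

Since $W_k\subseteq R$, inequality (8) applies to $d_k$. By Step 1 and (7), the vector $\sum_{a\in R}(\theta_a^k-u_a^k)\nabla h_a(z_k)$ is bounded. Lemma 2.1(iii) and Step 1 then show that the first term of (8) is bounded.

If $i\notin V$, then pair $i$ has a label $a\in R$, and

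$$
\nabla c_i(z_k)^Td_k=h_a(z_k)\nabla h_{a^*}(z_k)^Td_k=O(\eta_k).
$$

If $i\in V$, then $\nabla c_i(z_k)^Td_k=O(1/m_k)$ by (15). As $r_k\eta_k^2$ and $\delta_k$ are bounded, (16) follows.

*Step 3. We have $E(\bar z)\subseteq S$, and both labels of pair $j$ lie in $\bar A\setminus S$.*

Let $a\in E(\bar z)\setminus E$ belong to pair $i$, so that $h_{a^*}(\bar z)>0$. If $i\notin U$, then $h_a(z_k)=c_i(z_k)/h_{a^*}(z_k)=O(\sigma_k)$, and $a\in S$. If $i\in U$, then $a\in R\subseteq S$. Indeed, otherwise $i\in V$ and $\theta_a^k\ge y_i^kh_{a^*}(z_k)\to+\infty$, contrary to Step 1. Thus $E(\bar z)\subseteq S$.

Consequently, a pair with no label in $S$ has both labels in $\bar A$. By (13), pair $j$ has no label in $S$. In particular, $j\in V$.

*Step 4. Construction of a direction that violates (16).*

Lemma 3.1 gives $d\in N(\bar z,S)$ with $\nabla h_a(\bar z)^Td>0$ for $a\in\bar A\setminus S$. By Step 3, $d\in K(\bar z)$. By (3), $d$ is a finite sum of elements of $T(\bar z)$. Each gradient $\nabla h_a(\bar z)$, $a\in\bar A$, has a nonnegative inner product with each summand. So all summands lie in $N(\bar z,S)$, and there are summands $e,e'$ with

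$$
\nabla G_j(\bar z)^Te>0,\qquad\nabla H_j(\bar z)^Te'>0. \tag{17}
$$

Each of the sets $S(e)$ and $S(e')$ defined by (9) contains $S$ and a label of every pair. By Lemma 2.1(i), choose $e_k\in N(z_k,S(e))$ and $e_k'\in N(z_k,S(e'))$ with $e_k\to e$ and $e_k'\to e'$. Then

$$
\nabla h_a(z_k)^Te_k\ge0,\quad a\in\bar A,\qquad(\nabla G_i(z_k)^Te_k)(\nabla H_i(z_k)^Te_k)=0,\quad i=1,\dots,p, \tag{18}
$$

and the same holds for $e_k'$.

Put $d_k=e_k-e_k'\in N(z_k,S)\subseteq N(z_k,R)$ and $\pi_i^k=(\nabla G_i(z_k)^Td_k)(\nabla H_i(z_k)^Td_k)$. If pair $i$ has a label in $S$, then $\pi_i^k=0$. Otherwise both of its labels lie in $\bar A$, and (18) gives

$$
\pi_i^k=-(\nabla G_i(z_k)^Te_k)(\nabla H_i(z_k)^Te_k')-(\nabla G_i(z_k)^Te_k')(\nabla H_i(z_k)^Te_k)\le0 .
$$

By (17), $\pi_j^k\le-\omega'$ for some $\omega'>0$. The $\pi_i^k$ are bounded, the $\lambda_i^k$ are bounded below, and $\lambda_j^k\ge y_j^k$. Hence the left-hand side of (16) is at most $C-\omega'y_j^k$. We conclude that $y_j^k\le C(1+r_k/m_k^2)$, which contradicts (11). □

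*Remark 3.1.* The use of the negative curvature of $G_iH_i$ is a known idea (see, e.g. [3, 9, 10, 20]). In those papers, LICQ supplies a direction that moves one pair and fixes the other active constraints. Such a direction need not exist here. The direction in Step 4 may move many pairs, but all the products $\pi_i^k$ have the same sign.

With $r_k=\eta_k=0$ and $y^k=\rho_k(1,\dots,1)$, $\rho_k\to+\infty$, Theorem 3.1 concerns the bilinear penalty of [9]. It shows that second-order points converging to a feasible point with CR and GCQ are eventually feasible. Under LICQ, this is the finite termination property found in [3] for the elastic-mode formulation.

Once the parameters are known to be bounded, the passage to the limit is of a familiar kind (cf. [2, 11]).

**LEMMA 3.2.** Let CR hold at $\bar z\in Z_0$, and let $z_k\to\bar z$, where $z_k$ is an $(\varepsilon_k,\eta_k,\delta_k)$-point of $(P(y^k,r_k))$. If $\{y^k\}$ and $\{r_k\}$ are bounded and $\varepsilon_k,\eta_k\to0$, then $\bar z$ is strongly stationary. If also $\delta_k\to0$, then (2) holds for every $\bar u$ satisfying (1).

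*Proof.* The sequence $\{\lambda^k\}$ is bounded, and $W_k\subseteq\bar A$ for large $k$. Let $d\in K(\bar z)$ and choose $d_k\in N(z_k,S(d))$ with $d_k\to d$. For large $k$ we have $\sum_au_a^k\nabla h_a(z_k)^Td_k\ge0$, so (5) gives

$$
\nabla f(z_k)^Td_k+\sum_{i=1}^p\lambda_i^k\nabla c_i(z_k)^Td_k\ge-\varepsilon_k\|d_k\| .
$$

Since $\nabla c_i(\bar z)^Td=0$, we get $\nabla f(\bar z)^Td\ge0$. Thus $\bar z$ is strongly stationary.

Now let $\delta_k\to0$ and let $\bar u$ satisfy (1). For $a\notin\bar A$, we have $\theta_a^k\to0$ and eventually $u_a^k=0$. Hence (7) and (1) yield

$$
\sum_{a\in\bar A}(\theta_a^k-u_a^k+\bar u_a)\nabla h_a(z_k)\to0 .
$$

Given $d\in N(\bar z,\bar A)$, choose $d_k\in N(z_k,\bar A)$ with $d_k\to d$ and insert it in (8). By Lemma 2.1(iii), the first term tends to the left-hand side of (2). The second term is zero, because every pair has a label in $\bar A$. The third tends to zero, because $\nabla c_i(\bar z)^Td=0$. This proves (2). □

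We can now prove the main result.

**THEOREM 3.2.** In Algorithm 1, let $\varphi(r)/r^{1/3}\to+\infty$ as $r\to+\infty$; for instance, $\varphi(r)=\sqrt r$.

(i) If the algorithm stops, the last iterate is strongly stationary and satisfies the second-order condition of MPCC.

(ii) Suppose that it does not stop, that (10) holds, and that $\bar z$ is a limit point of $\{z_k\}$. Then $\bar z\in Z_0$. If CR and GCQ hold at $\bar z$, then $\bar z$ is strongly stationary and satisfies the second-order condition of MPCC. In that case, moreover, $r_k$ is eventually constant, $\{y^k\}$ converges, and $\|c(z_k)\|_1\le\gamma\|c(z_{k-1})\|_1$ for all large $k$.

*Proof.* Part (i) is Proposition 2.1(iii). For (ii), note that $c(z_k)\ge0$, so each sequence $\{y_i^k\}$ is nonnegative and nondecreasing. There are two cases.

Suppose first that the test in Step 3 fails infinitely often. Then $r_k\to+\infty$. By (10),

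$$
\|c(z_k)\|^2\le 2(M-f(z_k))/r_k,
$$

and so $\bar z\in Z_0$. After the first failure we have $y_i^k\ge\varphi(r_k)$ for all $i$. Hence $y_i^k\to+\infty$ and

$$
\frac{r_k}{m_k^2\,y_i^k}\le\frac{r_k}{\varphi(r_k)^3}\to0,\qquad i=1,\dots,p.
$$

If CR and GCQ hold at $\bar z$, Theorem 3.1 applies to a subsequence converging to $\bar z$, with $U=\{1,\dots,p\}$ and $\sigma_k=0$. It gives $c(z_k)=0$ for some $k$, so the algorithm would have stopped. This case therefore cannot occur under CR and GCQ.

In the remaining case, the test is passed for all large $k$. Then $r_k$ is eventually constant and $\|c(z_k)\|_1$ decreases geometrically. So $\bar z\in Z_0$ and $\{y^k\}$ converges. Lemma 3.2 completes the proof. □

If the penalty parameters are kept bounded, neither the floor nor the test is needed.

**THEOREM 3.3.** In Algorithm 2, let $0<\inf_k r_k\le\sup_k r_k<+\infty$ and

$$
\varepsilon_k\to0,\qquad\sup_k\delta_k<+\infty,\qquad\sum_k(1+\|y^k\|)\eta_k<+\infty. \tag{19}
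$$

Assume that $\{z_k\}$ is bounded and that (10) holds. Then every limit point of $\{z_k\}$ lies in $Z_0$. If CR and GCQ hold at every limit point, then $\sum_k\|c(z_k)\|<+\infty$, $\{y^k\}$ converges, and every limit point is strongly stationary. If in addition $\delta_k\to0$, every limit point satisfies the second-order condition of MPCC.

*Proof.* By (4) and the boundedness of $\{z_k\}$, we have $c_i(z_k)\ge-C\eta_k$. So the negative parts of the increments $y_i^{k+1}-y_i^k=r_kc_i(z_k)$ are summable. Hence $\{y^k\}$ is bounded below, and for each $i$ either $\sum_k|c_i(z_k)|<+\infty$ and $\{y_i^k\}$ converges, or $y_i^k\to+\infty$. Let $U$ be the set of indices of the second kind.

Each product $y_i^kc_i(z_k)$ is bounded below. This is clear for $i\notin U$ and follows from (19) for $i\in U$. By (10), each product is then also bounded above. Thus, for large $k$,

$$
-C\eta_k\le c_j(z_k)\le C/y_j^k,\qquad j\in U,
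$$

and $c(z_k)\to0$. Together with (4), this shows that all limit points lie in $Z_0$.

Let CR and GCQ hold at all limit points, and suppose that $U\ne\emptyset$. Condition (11) holds because $\{r_k\}$ is bounded. We claim that (12) holds for the whole sequence. Otherwise there are $k_1<k_2<\cdots$ with $\sum_{j\in U}|c_j(z_{k_l})|>l\sigma_{k_l}$, and a convergent subsequence of $\{z_{k_l}\}$ contradicts Theorem 3.1.

Since $\sum_k\sigma_k<+\infty$, (12) gives $\sum_k|c_j(z_k)|<+\infty$ for $j\in U$. This contradicts $y_j^k\to+\infty$. So $U=\emptyset$, and Lemma 3.2 gives the remaining assertions. □

*Remark 3.2.* The condition on $\eta_k$ in (19) can be enforced, since $y^k$ is known before $z_k$ is computed. The observation that a uniform lower bound on the curvature can replace the exact second-order condition is due to Lin and Fukushima [14] (see also [10, Remark 3.1]).

The next result shows that, given CR, GCQ is necessary in Theorems 3.2 and 3.3. It is an algorithmic version of the theorem of Gould and Tolle [7].

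**THEOREM 3.4.** Let CR hold and GCQ fail at $\bar z\in Z_0$. Then there is a strongly convex quadratic $f$ for which $\bar z$ is not strongly stationary and the following holds. Each algorithm, with $y^0\ge0$ and with $\varphi$ or $\{r_k\}$ as in Theorem 3.2 or 3.3, can generate an infinite sequence of second-order points that satisfies (10) and converges to $\bar z$.

*Proof.* By Proposition 2.1(ii) and separation, there is $q$ such that $q^Td\ge0$ on $T(\bar z)$, but not on all of $K(\bar z)$. We first show that

$$
q^T(z-\bar z)\ge-C\|z-\bar z\|^2,\qquad z\in Z_0. \tag{20}
$$

It suffices to consider $z$ near $\bar z$. Then $S=A(z)$ satisfies $E(\bar z)\subseteq S\subseteq\bar A$ and contains a label of every pair. So $K(\bar z)\cap N(\bar z,S)\subseteq T(\bar z)$. By Farkas' lemma, $q=\sum_{a\in\bar A}w_a\nabla h_a(\bar z)$ with $w_a\ge0$ for $a\notin S$, where $w$ depends only on $S$. Hence

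$$
0\le\sum_{a\in\bar A}w_ah_a(z)=q^T(z-\bar z)+O(\|z-\bar z\|^2).
$$

There are finitely many sets $S$, so (20) holds.

Put $f(z)=q^T(z-\bar z)+\kappa\|z-\bar z\|^2$. Since CR persists near $\bar z$, we can take $\kappa>C$ so large that CR holds at all points of the compact set $\{z\in Z:f(z)\le0\}$. By (20), $\bar z$ is the only point of $Z_0$ in this set. By the choice of $q$, it is not strongly stationary.

Let $z_k$ be a global solution of $(P(y^k,r_k))$. It exists because $y^k\ge0$ and so $L\ge f$ on $Z$. We have

$$
f(z_k)\le L(z_k,y^k,r_k)\le f(\bar z)=0 .
$$

Thus $\{z_k\}$ is bounded, (10) holds, and each $z_k$ is a second-order point by Proposition 2.1(i). Algorithm 1 could stop only at $\bar z$, which Theorem 3.2(i) excludes. By Theorems 3.2 and 3.3, all limit points lie in $Z_0$, and so they equal $\bar z$. □

## 4. Examples

The first example gives problems covered by our results but not by LICQ. The others show that the remaining conditions on the parameters and the constraints are needed.

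**EXAMPLE 4.1.** (a) Let $G_i$ and $H_i$ be two different coordinates of $z$ for each $i$, and let the pairs overlap arbitrarily. This models conflict graphs and special ordered sets. At $\bar z\in Z_0$, take the unit vectors of the vanishing coordinates that occur in pairs, each counted once, together with the gradients of the active $g_j$. Suppose that these vectors are linearly independent.

Then CR holds. The cone $K(\bar z)$ is generated by directions having a nonzero inner product with at most one of these vectors. Such directions lie in $T(\bar z)$, so GCQ holds by Proposition 2.1(ii). On the other hand, LICQ and the Mangasarian–Fromovitz condition for MPCC both fail as soon as a vanishing coordinate occurs in two pairs.

(b) The dependence need not come from repeated functions. The constraints

$$
z_1+z_2=z_3+z_4,\qquad z\ge0,\qquad z_1z_2=0,\qquad z_3z_4=0
$$

describe a junction with at most one inlet and one outlet in use. At the origin, five distinct gradients are active in $R^4$. CR holds because the $h_a$ are affine. GCQ holds because $K(0)$ is generated by the feasible vectors $(1,0,1,0)$, $(1,0,0,1)$, $(0,1,1,0)$ and $(0,1,0,1)$.

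In the remaining examples, $x_1,x_2,\dots$ denote the coordinates of $z$.

**EXAMPLE 4.2** (the cube root is sharp). Fix any $\beta>1$, $\gamma\in(0,1)$ and $\alpha\ge0$, and let $\varphi(r)=\alpha r^{1/3}$. Put $\bar\alpha=\max\{1+\alpha,(1-\sqrt\gamma)^{-1/3}\}$, take $n>3+\bar\alpha(1+\bar\alpha)^2$, and consider

$$
\min\ -(n-1)\sum_{i=1}^nx_i\qquad\text{s.t.}\quad0\le x_i\le2,\quad x_ix_l=0\ \ (i<l).
$$

By Example 4.1(a), CR and GCQ hold at every feasible point. Start Algorithm 1 with $y^0=0$, $r_0=1$ and $z_{-1}=0$.

If all components of $y^k$ equal $y_k\ge0$, let $\lambda_k$ be the positive root of

$$
\lambda=y_k+r_k/\lambda^2, \tag{21}
$$

and take $z_k=\lambda_k^{-1}(1,\dots,1)$. Then $y^{k+1}$ again has equal components, and

$$
1\le r_k^{1/3}\le\lambda_k\le y_k+r_k^{1/3}. \tag{22}
$$

No retained constraint is active at $z_k$. Direct calculation at $z_k$ gives $L\le0$, $\nabla_zL=0$ and

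$$
d^T\nabla_z^2L\,d=\Big(\lambda_k+\frac{r_k}{\lambda_k^2}\Big)\Big(\sum_id_i\Big)^2+\Big(\frac{(n-3)r_k}{\lambda_k^2}-y_k\Big)\|d\|^2. \tag{23}
$$

We claim that $y_k\le\bar\alpha r_k^{1/3}$ for all $k$. This holds for $k=0$ and is preserved when the test in Step 3 fails. Suppose that the test is passed at iteration $k$. Then $k\ge1$, $\lambda_{k-1}\le\sqrt\gamma\,\lambda_k$ and $y_{k+1}=\lambda_k$. The preceding update gives $y_k\le\max\{\lambda_{k-1},\alpha r_k^{1/3}\}$.

- If $y_k\le\alpha r_k^{1/3}$, then $\lambda_k\le(1+\alpha)r_k^{1/3}$ by (22).
- Otherwise $y_k\le\sqrt\gamma\,\lambda_k$, and $(1-\sqrt\gamma)\lambda_k^3\le r_k$ by (21).

This proves the claim. It follows that $y_k\lambda_k^2\le\bar\alpha(1+\bar\alpha)^2r_k<(n-3)r_k$. By (23), every $z_k$ is a strict local solution of its subproblem.

If $\{r_k\}$ were bounded, the test would eventually always be passed, so $\lambda_k\to+\infty$. This contradicts $\lambda_k\le(1+\bar\alpha)r_k^{1/3}$. Hence $r_k\to+\infty$, and $z_k\to0$ by (22). The origin is the global maximizer of the problem and is not B-stationary.

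For $\alpha=0$, $\beta=10$, $\gamma=0.25$ and $n=10$, this is the algorithm of [10] with the parameter values used there. Formula (23) also applies with $y^k=0$ for all $k$ and $r_k\to+\infty$. In that case $\theta_a^k=1$ for all $a\le2p$, so the limiting multipliers satisfy ULSC. Thus LICQ cannot simply be replaced by CR and GCQ in [10, Theorem 3.2].

**EXAMPLE 4.3** (Theorem 3.3 fails for every unbounded penalty sequence, even under LICQ). Let $\{r_k\}$ be positive and unbounded. Choose $k_1<k_2<\cdots$ with $\rho_m:=r_{k_m}\ge10m^4e^m$, and put $b_m=1/m+m^2e^m/\rho_m$. Let $\chi$ be a $C^\infty$ function equal to $1$ on $[-\frac18,\frac18]$ and to $0$ outside $[-\frac14,\frac14]$. Define

$$
\psi(t)=\frac12\sum_{m\ge1}e^{-m}(t-b_m)^2\,\chi\big(m^2(t-1/m)\big).
$$

The terms have disjoint supports and every differentiated series converges uniformly. So $\psi$ is $C^\infty$, and $\psi(t)=\frac12e^{-m}(t-b_m)^2$ near $[1/m,b_m]$.

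Apply Algorithm 2 with $y^0=1$ to

$$
\min\ -x_1+\psi(x_2)\qquad\text{s.t.}\quad x_1\ge0,\quad x_2\ge0,\quad x_1x_2=0 .
$$

If $k=k_m$ with $m\ge2$, and $y^k=m-1$, take $z_k=(m/\rho_m,1/m)$. Then $y^{k+1}=m$, $\nabla_zL=0$, and

$$
\nabla_z^2L=\begin{pmatrix}\rho_m/m^2&m+1\\ m+1&e^{-m}+m^2/\rho_m\end{pmatrix}
$$

is positive definite.

At every other iteration, $y^k$ is a positive integer $m$, and we take $z_k=(0,b_m)$. There $\partial L/\partial x_1=mb_m-1>0$, $\psi'(b_m)=0$ and $\psi''(b_m)>0$, while $y^{k+1}=y^k$.

All iterates are thus strict local solutions, (10) holds, and $z_k\to0$. The origin is not B-stationary, since $(1,0)$ is a feasible descent direction.

**EXAMPLE 4.4** (CR cannot be dropped). Consider

$$
\begin{array}{ll}
\min & -x_1-x_2+x_3\\
\text{s.t.} & x_3\ge x_1^2-x_2^2,\quad x_3\ge x_2^2-x_1^2,\quad x_1\ge0,\quad x_2\ge0,\quad x_1x_2=0 .
\end{array}
$$

Here $K(0)=R^3_+$ and $T_{Z_0}(0)=\{d\ge0:d_1d_2=0\}$. So GCQ holds at the origin. The Mangasarian–Fromovitz condition for MPCC holds there too, but CR fails.

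For a multiplier $y_k\ge0$, let $\lambda_k$ be the positive root of (21) and take $z_k=(1/\lambda_k,1/\lambda_k,0)$. Then $L\le0$, and (5) holds with $\varepsilon=0$ and multiplier $\frac12$ for each of the first two constraints. The space $N(z_k,A(z_k))$ is spanned by $(1,1,0)$, on which the form in (6) equals $2\lambda_k+4r_k/\lambda_k^2>0$. So $z_k$ is a second-order point.

In Algorithm 1, with any $\varphi$, either $r_k\to+\infty$ or $c(z_k)\to0$, and in both cases $\lambda_k\to+\infty$. In Algorithm 2, with $y^0\ge0$ and $\inf_kr_k>0$, the relation $\lambda_k=\lambda_{k-1}+r_k/\lambda_k^2$ gives the same conclusion. Both methods therefore converge to the origin, which is not B-stationary.

## References

1. Andreani, R., Echagüe, C.E. and Schuverdt, M.L. (2010), Constant-rank condition and second-order constraint qualification, *Journal of Optimization Theory and Applications* 146, 255–266.
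2. Andreani, R., Secchin, L.D. and Silva, P.J.S. (2018), Convergence properties of a second order augmented Lagrangian method for mathematical programs with complementarity constraints, *SIAM Journal on Optimization* 28, 2574–2600.
3. Anitescu, M., Tseng, P. and Wright, S.J. (2007), Elastic-mode algorithms for mathematical programs with equilibrium constraints: global convergence and stationarity properties, *Mathematical Programming* 110, 337–371.
4. Bertsekas, D.P. (1982), *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, New York.
5. Birgin, E.G. and Martínez, J.M. (2026), Augmented Lagrangian methods with telescopic subproblems for MPCCs and cardinality constraints with general constraints: constraint-preserving swaps and B-stationarity, arXiv:2611.08404.
6. Flegel, M.L. and Kanzow, C. (2005), On the Guignard constraint qualification for mathematical programs with equilibrium constraints, *Optimization* 54, 517–534.
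7. Gould, F.J. and Tolle, J.W. (1971), A necessary and sufficient qualification for constrained optimization, *SIAM Journal on Applied Mathematics* 20, 164–172.
8. Guo, L. and Deng, Z. (2022), A new augmented Lagrangian method for MPCCs: theoretical and numerical comparison with existing augmented Lagrangian methods, *Mathematics of Operations Research* 47, 1229–1246.
9. Hu, X.M. and Ralph, D. (2004), Convergence of a penalty method for mathematical programming with complementarity constraints, *Journal of Optimization Theory and Applications* 123, 365–390.
10. Huang, X.X., Yang, X.Q. and Teo, K.L. (2006), Partial augmented Lagrangian method and mathematical programs with complementarity constraints, *Journal of Global Optimization* 35, 235–254.
11. Izmailov, A.F., Solodov, M.V. and Uskov, E.I. (2012), Global convergence of augmented Lagrangian methods applied to optimization problems with degenerate constraints, including problems with complementarity constraints, *SIAM Journal on Optimization* 22, 1579–1606.
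12. Janin, R. (1984), Directional derivative of the marginal function in nonlinear programming, *Mathematical Programming Study* 21, 110–126.
13. Jia, X., Kanzow, C., Mehlitz, P. and Wachsmuth, G. (2023), An augmented Lagrangian method for optimization problems with structured geometric constraints, *Mathematical Programming* 199, 1365–1415.
14. Lin, G.H. and Fukushima, M. (2005), A modified relaxation scheme for mathematical programs with complementarity constraints, *Annals of Operations Research* 133, 63–84.
15. Luo, H.Z., Sun, X.L. and Xu, Y.F. (2010), Convergence properties of modified and partially-augmented Lagrangian methods for mathematical programs with complementarity constraints, *Journal of Optimization Theory and Applications* 145, 489–506.
16. Luo, Z.Q., Pang, J.S. and Ralph, D. (1996), *Mathematical Programs with Equilibrium Constraints*, Cambridge University Press, Cambridge.
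17. Minchenko, L. and Stakhovski, S. (2011), On relaxed constant rank regularity condition in mathematical programming, *Optimization* 60, 429–440.
18. Nurkanović, A. and Leyffer, S. (2025), A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints, preprint.
19. Scheel, H. and Scholtes, S. (2000), Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity, *Mathematics of Operations Research* 25, 1–22.
20. Scholtes, S. (2001), Convergence properties of a regularization scheme for mathematical programs with complementarity constraints, *SIAM Journal on Optimization* 11, 918–936.
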